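# Gaussian, Heavy-Tailed and Stable Limits of Multilevel Stochastic Approximations for the Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crépey, Frikha, Louzi and Pagès (2024) proved a central limit theorem for a multilevel stochastic approximation of the value-at-risk with learning rate $\gamma_1/n$, provided that $\gamma_1$ exceeds a constant that the user cannot compute. We ask what the error looks like when $\gamma_1$ is smaller. For recursions with a common starting point, we find the exact range of validity of that theorem, and the exact convergence exponent for every $\gamma_1>0$. Although all updates are bounded, the renormalized error can have a limit of infinite variance, and at a critical gain a symmetric $5/3$-stable limit. The expected shortfall estimator stays asymptotically Gaussian in both regimes.

## Introduction

A stochastic approximation (SA) algorithm with learning rate $\gamma_1/n$ is governed by the product $a$ of the gain $\gamma_1$ and the slope of the mean field at its root. When $a>1/2$, its error is asymptotically Gaussian, of order $n^{-1/2}$. When $a<1/2$, the error multiplied by $n^a$ converges almost surely [13, 7, 14]. Multilevel SA (MLSA) algorithms add up differences of coupled SA recursions. Central limit theorems (CLTs) for them are proved in [8, 6].

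Crépey, Frikha and Louzi [3] designed an MLSA algorithm for the value-at-risk (VaR) and the expected shortfall (ES) of a loss that requires nested simulation. Crépey, Frikha, Louzi and Pagès [4] established its CLT, and an adaptive variant is analyzed in [5]. For the learning rate $\gamma_1/n$, these works all require $\gamma_1$ to exceed a threshold that depends on the unknown density of the loss.

A user thus cannot tell whether the threshold is met, and it is natural to ask what happens if it is not. The theory of a single recursion does not give the answer. The VaR update is an indicator function, so two coupled recursions coincide until a sample first separates them. A small gain retains the memory of that separation, and an unusually early separation causes a very large error. We show that this mechanism produces power tails, and we determine when they dominate the multilevel estimator.

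The loss is $X_0=\mathbb E[\varphi(Y,Z)\,|\,Y]$, with $Y$ and $Z$ independent. For $1/h\in\mathbb N$, it is approximated by
$$X_h=h\sum_{k=1}^{1/h}\varphi(Y,Z^{(k)}),$$
where the $Z^{(k)}$ are i.i.d. copies of $Z$, independent of $Y$. Fix $\alpha\in(0,1)$. For $h\ge0$, the VaR $\xi^h_\star$ is the $\alpha$-quantile of $X_h$, and the ES is $\chi^h_\star=\xi^h_\star+\mathbb E[(X_h-\xi^h_\star)^+]/(1-\alpha)$. Given i.i.d. copies $X_h^{(n)}$ of $X_h$ and $c:=\gamma_1/(1-\alpha)$, the nested SA scheme of [3] reads
$$\xi^h_n=\xi^h_{n-1}-\frac cn\big(\mathbf 1_{X_h^{(n)}<\xi^h_{n-1}}-\alpha\big),\qquad \chi^h_n=\frac1n\sum_{j=1}^n\Big(\xi^h_{j-1}+\frac{(X_h^{(j)}-\xi^h_{j-1})^+}{1-\alpha}\Big).\tag{0.1}$$
In this paper, all recursions start from the same deterministic point.

Section 1 identifies the limit law of one level correction (Theorem 1.4). Section 2 derives the limit laws and the complexity of MLSA (Theorems 2.1, 2.3 and 2.5). Section 3 locates the regimes in two models. Proofs are in the appendices.

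## 1. Coupled Nested Stochastic Approximation Algorithms

Fix integers $1/h_0\ge1$ and $M\ge2$, and let $h_\ell=h_0M^{-\ell}$. Level $0$ runs (0.1) with $h=h_0$. Level $\ell\ge1$ runs two recursions, $\xi^{h_\ell,\ell}$ and $\xi^{h_{\ell-1},\ell}$. They are driven by i.i.d. copies of the pair $(X_{h_\ell},X_{h_{\ell-1}})$, built from the same $Y$ and the same $Z^{(k)}$. The levels are independent, and their errors are
$$D^0_n=\xi^{h_0,0}_n-\xi^{h_0}_\star,\qquad D^\ell_n=\big(\xi^{h_\ell,\ell}_n-\xi^{h_\ell}_\star\big)-\big(\xi^{h_{\ell-1},\ell}_n-\xi^{h_{\ell-1}}_\star\big).$$

### 1.1 Limit Variables

Let $G_\ell=h_\ell^{-1/2}(X_{h_\ell}-X_{h_{\ell-1}})$. If $\varphi(Y,Z)\in L^2(\mathbb P)$, then $(G_\ell)$ is bounded in $L^2(\mathbb P)$, and the CLT conditional on $Y$ gives, as in [4, Lemma 3.1(i)],
$$(X_{h_{\ell-1}},G_\ell)\xrightarrow{\mathcal L}(X_0,G),\qquad G=\big((M-1)\operatorname{Var}(\varphi(Y,Z)\,|\,Y)\big)^{1/2}\,\mathfrak N,\tag{1.1}$$
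where $\mathfrak N\sim\mathcal N(0,1)$ is independent of $Y$. The following assumption is in force throughout.

**Assumption 1.1.**

(i) $\varphi(Y,Z)\in L^2(\mathbb P)$. The $X_h$, $h\in\{0,h_0,h_1,\dots\}$, have pdf $f_{X_h}$ that are, uniformly in $h$, bounded, Lipschitz, and bounded away from zero on each compact set.

(ii) For these $h$, $|\xi^h_\star-\xi^0_\star|+\|f_{X_h}-f_{X_0}\|_\infty\le Ch$.

(iii) Given $G_\ell=g$, $X_{h_{\ell-1}}$ has a pdf $q_\ell(x|g)$. These functions are uniformly bounded and converge, locally uniformly in $(x,g)$, to a continuous function $f_g(x)$. Moreover, $\mu:=\mathbb E[|G|f_G(\xi^0_\star)]>0$.

*Remark 1.2.* Apart from the non-degeneracy condition $\mu>0$, items (i) and (iii) and the quantile bound in (ii) belong to the framework of [4, Theorem 3.5]. The density bound in (ii) is stronger than the bound $Ch^{1/4+\delta_0}$ assumed there. That theorem also allows random and distinct starting points, which we do not consider.

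Define the effective gains
$$a=cf_{X_0}(\xi^0_\star),\qquad a_\ell=cf_{X_{h_\ell}}(\xi^{h_\ell}_\star),\qquad \underline a=\inf_{\ell\ge0}a_\ell\in(0,a],$$
which are proportional to $\gamma_1$, and let $\bar a=a\wedge\frac12$. For $\theta\ge0$ and $v\in\mathbb R$, set
$$\Lambda_\pm(\theta,v)=\mathbb E\big[(\theta G-v)^\pm f_G(\xi^0_\star)\big].$$
Let $(U^\theta_s)_{s\ge1}$ be the pure jump Markov process that starts from $U^\theta_1=c$ and, at time $s$, jumps by $\pm c/s$ at rate $\Lambda_\pm(\theta,U^\theta_{s-})$. It will describe the gap between two recursions that first separate near step $\theta h_\ell^{-1/2}$.

**Lemma 1.3.** *Let $a<1/2$ and $p=1/(1-a)\in(1,2)$.*

(i) *The process $U^\theta$ does not explode, and $s^aU^\theta_s$ converges in $L^2(\mathbb P)$, as $s\uparrow\infty$, to a variable $R_\theta$ of mean $c$.*

(ii) *Let $T$ be exponential with rate $\mu$, let $R_T$ have the law of $R_\theta$ given $T=\theta$, and let $\iota$ be an independent uniform sign. Then $W:=\iota\,T^{a-1}R_T$ satisfies*
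$$\mathbb P(|W|>x)\sim Kx^{-p}\quad\text{as }x\uparrow\infty,\qquad K:=\mu\,\mathbb E[|R_0|^p]\in(0,\infty).$$

*Proof.* See Appendix B. ∎

### 1.2 Convergence Rate Analysis

For $t\ge1$, define a rate $\omega$, and extend the definition of $W$, by
$$\begin{array}{lll}
\omega(t)=t^{-1/2}, & W\sim\mathcal N\big(0,\frac{c^2\mu}{2a-1}\big), & \text{if } a>1/2,\\[2pt]
\omega(t)=t^{-1/2}(1+\ln t)^{1/2}, & W\sim\mathcal N(0,c^2\mu), & \text{if } a=1/2,\\[2pt]
\omega(t)=t^{-a}, & W\text{ as in Lemma 1.3}, & \text{if } a<1/2.
\end{array}$$

**Theorem 1.4.** *Let $\ell\uparrow\infty$, and let $n=n_\ell$ satisfy $nh_\ell^{1/2}\to\infty$ and $\ln n\le h_\ell^{-1/2}$. Then*
$$W^\ell_n:=\frac{D^\ell_n}{h_\ell^{1/2}\,\omega(nh_\ell^{1/2})}\xrightarrow{\mathcal L}W.$$
*If $a<1/2$ and $x=x_\ell\to\infty$ with $x\le h_\ell^{-(1-a)/2+\epsilon}$ for some $\epsilon>0$, then also*
$$\mathbb P(\pm W^\ell_n>x)\sim\tfrac K2x^{-p}.\tag{1.2}$$

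*Proof.* See Appendix C. ∎

*Remark 1.5.*

(i) The heavy tail is created by the coupling. Each recursion taken alone has, after renormalization, bounded moments of all orders (Lemma A.1).

(ii) In multilevel Monte Carlo, indicator payoffs are known to give level corrections of large kurtosis [9]. The CLT can also fail when finitely many fine samples carry a fixed share of the variance [12]. Here the number of samples diverges, and the failure comes from the weights that the recursion gives them.

## 2. Multilevel Stochastic Approximation Algorithm

For iterations amounts $\mathbf N=(N_0,\dots,N_L)$, the MLSA estimator of the VaR is
$$\xi^{\rm ML}_{\mathbf N}=\xi^{h_0,0}_{N_0}+\sum_{\ell=1}^L\big(\xi^{h_\ell,\ell}_{N_\ell}-\xi^{h_{\ell-1},\ell}_{N_\ell}\big),\qquad\text{so that}\qquad \Delta_L:=\xi^{\rm ML}_{\mathbf N}-\xi^{h_L}_\star=\sum_{\ell=0}^LD^\ell_{N_\ell}.$$
The ES estimator $\chi^{\rm ML}_{\mathbf N}$ is the same combination of the ES iterates.

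### 2.1 Convergence Rate Analysis

We use the iterations amounts prescribed by [4, Theorem 3.5] for the learning rate $\gamma_1/n$:
$$N_\ell=\Big\lceil h_L^{-2}h_\ell^{3/4}\sum_{\ell'=0}^Lh_{\ell'}^{-1/4}\Big\rceil\sim B\,h_L^{-9/4}h_\ell^{3/4},\qquad B=\frac1{1-M^{-1/4}}.\tag{2.1}$$
The equivalence holds as $L\uparrow\infty$, uniformly in $\ell\le L$.

**Theorem 2.1.** *The following convergences hold as $L\uparrow\infty$.*

(i) *If $a>1/2$ and $\underline a>4/9$, then $h_L^{-1}\Delta_L\xrightarrow{\mathcal L}\mathcal N\big(0,\frac{c^2\mu}{2a-1}\big)$.*

(ii) *If $a=1/2$ and $\underline a\ge4/9$, then $h_L^{-1}|\ln h_L|^{-1/2}\Delta_L\xrightarrow{\mathcal L}\mathcal N(0,c^2\mu)$.*

(iii) *If $a<1/2$ and $9\underline a>2+4a$, which forces $a>2/5$, then*
$$h_L^{-1/2-a}\Delta_L\xrightarrow{\mathcal L}B^{-a}\sum_{i\ge0}M^{-i(5a-2)/4}\,W_i,$$
*where the $W_i$ are i.i.d. copies of $W$. This limit has a finite moment of order $q>0$ if and only if $q<1/(1-a)$. In particular, its variance is infinite.*

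(iv) *If $a=\underline a=2/5$, then $h_L^{-9/10}L^{-3/5}\Delta_L$ converges in law to the symmetric stable law with characteristic function*
$$t\mapsto\exp\Big(-\tfrac{3\sqrt3}4\,\Gamma(\tfrac13)\,B^{-2/3}K\,|t|^{5/3}\Big).$$

(v) *If $\underline a<a$ and $9\underline a<2+4\bar a$, then $h_L^{-9\underline a/4}\Delta_L$ converges in law to a non-constant variable with finite moments of all orders. If instead $\underline a<a$, $9\underline a=2+4\bar a$ and $a\ne1/2$, its limit is the independent sum of such a variable and the limit in* (i) *or* (iii).

*Proof.* See Appendix D. ∎

**Corollary 2.2.**

(i) *The Gaussian convergence in Theorem 2.1(i) holds if and only if $a>1/2$ and $\underline a>4/9$.*

(ii) *For every $\gamma_1>0$, let*
$$r_\star=\min\big\{1,\ \tfrac12+a,\ \tfrac94\underline a\big\}.$$
*Then $h_L^{-r}\Delta_L$ tends to $0$ in probability if $r<r_\star$, and is not tight if $r>r_\star$.*

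(iii) *If $a<1/2$ and $\epsilon>0$, then $\operatorname{Var}(\xi^{\rm ML}_{\mathbf N})\ge h_L^{1/2+3a+\epsilon}$ for $L$ large enough.*

*Proof.* See Appendix E. ∎

For the ES, let $\Sigma_0=\operatorname{Var}((X_{h_0}-\xi^{h_0}_\star)^+)$ and, for $\ell\ge1$,
$$\Sigma_\ell=\operatorname{Var}\big((X_{h_\ell}-\xi^{h_\ell}_\star)^+-(X_{h_{\ell-1}}-\xi^{h_{\ell-1}}_\star)^+\big)\le Ch_\ell.$$

**Theorem 2.3.** *If $\underline a>1/4$, then*
$$h_L^{-9/8}\big(\chi^{\rm ML}_{\mathbf N}-\chi^{h_L}_\star\big)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac1{B(1-\alpha)^2}\sum_{\ell\ge0}h_\ell^{-3/4}\Sigma_\ell\Big).$$
*If $\underline a<1/4$, the left-hand side is not tight.*

*Proof.* See Appendix F. ∎

*Remark 2.4.*

(i) The law in Theorem 2.1(i) is the VaR limit of [4, Theorem 3.5]. The gain condition of that theorem implies $\underline a>8/3$. It therefore excludes the value $a=1$, which minimizes the limiting variance.

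(ii) In Theorem 2.1(ii)–(iv), the bias $\xi^{h_L}_\star-\xi^0_\star$ is negligible, so the error may be centered at the true VaR.

(iii) The finest levels dominate in regimes (i)–(iii), and finitely many coarse levels dominate in the first part of regime (v). In regime (iv) all levels have comparable weight, and the stable index is $p=1/(1-\frac25)$. Stable limits of SA are known under noise of infinite variance [1]. Here the noise is bounded.

(iv) In regime (iii), the standard deviation exceeds the typical error by a factor of at least $h_L^{-(1-2a)/4+\epsilon}$. Mean square bounds such as those of [3, 5] thus cannot capture the rate in distribution.

(v) Theorem 2.3 covers all of the regimes (i)–(iv). This supports the greater stability of the ES estimator noted in [3, 4]. The closed form for the ES variance in [4] comes from replacing $\Sigma_\ell/h_\ell$, $\ell\ge1$, by its limit. We retain the series because its first terms keep a positive weight.

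### 2.2 Complexity Analysis

The cost of MLSA is $\operatorname{Cost}=\sum_{\ell=0}^LN_\ell/h_\ell$. We now let the iterations amounts be arbitrary.

**Theorem 2.5.** *For an accuracy $\varepsilon\downarrow0$, set $L=\lceil\ln(h_0/\varepsilon)/\ln M\rceil$, and let*
$$\psi=\max\Big\{\frac52,\ \frac32+\frac1{2a},\ \frac1{\underline a}\Big\}.$$

(i) *For any $\psi'>\psi$, the choice $N_\ell=\lceil\varepsilon^{-\psi'}h_\ell\rceil$ gives $\xi^{\rm ML}_{\mathbf N}-\xi^0_\star=O_{\mathbb P}(\varepsilon)$ with $\operatorname{Cost}\le C\varepsilon^{-\psi'}|\ln\varepsilon|$.*

(ii) *Any choice with $\min_{\ell\le L}N_\ell h_\ell^{1/2}\to\infty$ and $\xi^{\rm ML}_{\mathbf N}-\xi^0_\star=O_{\mathbb P}(\varepsilon)$ satisfies $\liminf\,\ln(\operatorname{Cost})/|\ln\varepsilon|\ge\psi$.*

*Proof.* See Appendix E. ∎

Table 1 collects the main regimes.

| Conditions | Order of the VaR error | Limit law |
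|---|---|---|
| $a>1/2$, $\underline a>4/9$ | $h_L$ | Gaussian |
| $a=1/2$, $\underline a\ge4/9$ | $h_L\lvert\ln h_L\rvert^{1/2}$ | Gaussian |
| $a<1/2$, $9\underline a>2+4a$ | $h_L^{1/2+a}$ | Infinite variance |
| $a=\underline a=2/5$ | $h_L^{9/10}L^{3/5}$ | $5/3$-stable |
| $\underline a<a$, $9\underline a<2+4\bar a$ | $h_L^{9\underline a/4}$ | All moments finite |

**Table 1.** Regimes of the VaR estimator under (2.1).

## 3. Financial Case Study

Let $\varphi(y,z)=y+z$ and $Z\sim\mathcal N(0,s^2)$. Suppose that $X_0=Y\in L^2(\mathbb P)$ has a positive smooth pdf with bounded derivatives. Given $G_\ell=g$, the variable $X_{h_{\ell-1}}-X_0$ is Gaussian and independent of $X_0$, with mean $O(h_\ell^{1/2}|g|)$ and variance $O(h_\ell)$. Assumption 1.1 follows, with $f_g=f_{X_0}$.

**Gaussian loss.** The swap of [4, Section 5] reduces to this model with $X_0\sim\mathcal N(0,s_0^2)$. Then $a_\ell=a(1+h_\ell s^2/s_0^2)^{-1/2}$, so that $\underline a=\vartheta a$ with $\vartheta=(1+h_0s^2/s_0^2)^{-1/2}$. The CLT of Theorem 2.1(i) holds if and only if $a>\max\{\frac12,\frac4{9\vartheta}\}$. If $\vartheta>8/9$, the limit has infinite variance on the whole interval $\frac2{9\vartheta-4}<a<\frac12$.

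**Student loss.** The heat equation $\partial_hF_{X_h}=\frac{s^2}2f_{X_h}'$ gives
$$\frac{\mathrm d}{\mathrm dh}\ln f_{X_h}(\xi^h_\star)\Big|_{h=0}=\frac{s^2}2(\ln f_{X_0})''(\xi^0_\star).$$
For a Student law with $d>2$ degrees of freedom, this is positive when $(\xi^0_\star)^2>d$, for instance when $d=3$ and $\alpha\ge0.91$. Then $\underline a=a$ for $h_0$ small enough. The limit is Gaussian for $a\ge1/2$, has infinite variance for $2/5<a<1/2$, and is $5/3$-stable for $a=2/5$.

## Conclusion

Too small a gain changes the shape of the MLSA error as well as its size. Gaussian confidence intervals for the VaR can then be invalid at any scaling, while the ES estimator remains asymptotically Gaussian. Theorem 2.1 gives a limit law for every gain except when $\underline a=a<2/5$. In that case we have determined only the exponent, and the limit law remains open.

## Appendix A. Auxiliary Results

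In the appendices, $\|\cdot\|_q$ is the $L^q(\mathbb P)$-norm. Constants $C$ do not depend on $\ell$, $L$ or the time indices.

Let $u_\ell(x)=c\big(F_{X_{h_\ell}}(\xi^{h_\ell}_\star+x)-\alpha\big)$. Then $u_\ell(0)=0$, $u_\ell'(0)=a_\ell$, and the $u_\ell'$ are nonnegative, uniformly bounded and uniformly Lipschitz. By Assumption 1.1, for some $\kappa\in(0,1)$,
$$|a_\ell-a|\le Ch_\ell,\qquad |u_\ell(x)-u_{\ell-1}(x)|\le Ch_\ell|x|,\qquad |u_\ell(x)|\ge\kappa\tanh|x|.\tag{A.1}$$

For $t\ge1$, set
$$I_s(t)=\int_1^ty^{s-2}\,\mathrm dy,\qquad w_s(t)=t^{-s}\big(1+I_{2s}(t)\big)^{1/2}.$$
The quantity $w_s(t)$ is nonincreasing in $s$, and $w_s(t)\le Ct^{-s}$ for $s$ in a compact subset of $[0,\frac12)$. Moreover, $w_a\asymp\omega$, the function $t^a\omega(t)$ is nondecreasing, and, for fixed $b<\bar a$,
$$\omega(yt)\le Cy^{-b}\omega(t),\qquad y,t\ge1.\tag{A.2}$$

**Lemma A.1.** *Let $x_n=\xi^{h_\ell}_n-\xi^{h_\ell}_\star$.*

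(i) *For every $q\ge2$, $\|x_n\|_q\le C_q\,w_{a_\ell}(n)$ for all $\ell\ge0$ and $n\ge1$.*

(ii) *If $a_\ell<1/2$, then $n^{a_\ell}x_n$ converges almost surely. Its limit $\Xi_\ell$ has finite moments of all orders and support $\mathbb R$.*

The convergence in (ii) is classical [13, 7, 14]. We give a proof because we also need the support and the uniformity in $\ell$. The Lyapunov function below is a variant of those in [2, 3].

*Proof.* (i) Let $q\ge2$ be an integer and $\Psi=\sinh^{2q}$. By (A.1), $\Psi'u_\ell\ge2q\kappa\Psi$. The increment $x_n-x_{n-1}$ is bounded by $c/n$ and has conditional mean $-u_\ell(x_{n-1})/n$. Taylor's formula and then Young's inequality give, with $\Psi$ evaluated at $x_{n-1}$ on the right,
$$\begin{aligned}\mathbb E[\Psi(x_n)|x_{n-1}]&\le\Big(1-\frac{2q\kappa}n\Big)\Psi+\frac C{n^2}\big(\Psi+\Psi^{1-1/q}+n^{2-2q}\big)\\&\le\Big(1-\frac{q\kappa}n+\frac C{n^2}\Big)\Psi+\frac C{n^{1+q}}.\end{aligned}$$
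Hence $\mathbb E[\Psi(x_n)]\le Cn^{-q\kappa}$, and so $\|x_n\|_q\le C_qn^{-\kappa/2}$ for every $q$.

To improve the exponent, write
$$x_n=\Big(1-\frac{a_\ell}n\Big)x_{n-1}+\frac{e_n+O(x_{n-1}^2)}n,\tag{A.3}$$
where the $e_n$ are bounded martingale increments. Unrolling (A.3) and applying Burkholder's inequality,
$$\|x_n\|_q\le Cw_{a_\ell}(n)+C\sum_{j=1}^n\Big(\frac jn\Big)^s\frac{\|x_{j-1}\|_{2q}^2}j,\qquad s:=a_\ell\wedge\tfrac12.$$
Note that $s\ge\underline a\wedge\frac12>0$. Suppose that $\|x_n\|_q\le C_qn^{-ts}$ for all $q$. If $t\le1/3$, the last display gives the same property for $2t$. Starting from some $t=2^{-i}/3\le\kappa$, we reach $t=2/3$. The sum is then at most $Cn^{-s}\le Cw_{a_\ell}(n)$.

(ii) By (i), $y_n=n^{a_\ell}x_n$ is bounded in every $L^q(\mathbb P)$. By (A.3), for $n\ge2$,
$$y_n-y_{n-1}=n^{a_\ell-1}e_n+O\big(n^{-2}|y_{n-1}|+n^{-1-a_\ell}y_{n-1}^2\big).\tag{A.4}$$
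Both resulting series converge almost surely, and Fatou's lemma gives the moments.

Fix $y\in\mathbb R$ and $\epsilon>0$. Since $0<F_{X_{h_\ell}}<1$, every finite sequence of upward and downward moves has positive probability. For $k$ large, move towards $yk^{-a_\ell}$ at each of the first $k$ steps. The last crossing of this target occurs at a step $j\ge k/C$. Hence $x_k=yk^{-a_\ell}+O(1/k)$, that is, $y_k=y+o(1)$.

By Doob's inequality, $\sup_n|\sum_{k<j\le n}j^{a_\ell-1}e_j|\le\epsilon/2$ with conditional probability tending to $1$. As long as $|y_n-y|\le\epsilon$, the remainders in (A.4) add up to $O(k^{-a_\ell})$. By induction, $|y_n-y|\le\epsilon$ for all $n\ge k$ on this event. Thus $\mathbb P(|\Xi_\ell-y|\le\epsilon)>0$. ∎

**Lemma A.2.**

(i) *The functions $\Lambda_\pm$ are Lipschitz and positively homogeneous of degree one. They satisfy*
$$\Lambda_\pm(\theta,-v)=\Lambda_\mp(\theta,v),\qquad \Lambda_\pm(\theta,0)=\tfrac{\mu\theta}2,\qquad c(\Lambda_+-\Lambda_-)(\theta,v)=-av.$$

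(ii) *Let $J=\mathbf 1_{X_{h_{\ell-1}}<\xi'}-\mathbf 1_{X_{h_\ell}<\xi}$, $d=\xi-\xi'$ and $\delta=h_\ell^{1/2}$. Then $\mathbb P(J\ne0)\le C(\delta+|d|)$. As $\ell\uparrow\infty$ and $\xi,\xi'\to\xi^0_\star$,*
$$\mathbb P(J=\pm1)=\Lambda_\pm(\delta,d)+o(\delta+|d|).$$

*Proof.* (i) By (1.1) and Assumption 1.1(iii), $f_g$ is a conditional pdf of $X_0$ given $G=g$. For bounded continuous $\phi$, the function $x\mapsto\mathbb E[\phi(G)f_G(x)]$ is thus the continuous density of $\mathbb E[\phi(G);X_0\in\mathrm dx]$. Since $(X_0,G)$ and $(X_0,-G)$ have the same law, the measure $f_g(\xi^0_\star)\mathbb P(G\in\mathrm dg)$ is symmetric, with mass $f_{X_0}(\xi^0_\star)=a/c$. The claims follow.

(ii) Conditioning on $G_\ell$,
$$\mathbb P(J=\pm1)=\mathbb E\Big[(\delta G_\ell-d)^\pm\int_0^1q_\ell\big(\xi'+t(d-\delta G_\ell)\,\big|\,G_\ell\big)\mathrm dt\Big],$$
which gives the bound. Divide by $\delta+|d|$, and pass to a subsequence along which $(\delta,d)/(\delta+|d|)\to(\theta,v)$. As a function of $G_\ell=g$, the integrand is then bounded by $C(1+|g|)$ and converges locally uniformly to $(\theta g-v)^\pm f_g(\xi^0_\star)$. We conclude by (1.1) and the $L^2(\mathbb P)$-boundedness of $(G_\ell)$. ∎

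## Appendix B. Proof of Lemma 1.3

(i) After $r$ jumps, the total jump rate is at most $C(1+\theta+r)$. The number of jumps is thus dominated by a linear birth process, and has moments of all orders on bounded intervals.

By Lemma A.2(i), $s^aU^\theta_s$ is a martingale whose bracket has derivative at most $C(\theta s^{2a-2}+s^{a-2}|s^aU^\theta_s|)$. Its $L^2(\mathbb P)$-norm $z$ is nondecreasing in $s$, so $z^2\le c^2+C\theta+Cz$. It follows that $R_\theta$ exists, has mean $c$, and satisfies
$$\mathbb E[R_\theta^2]\le C(1+\theta),\qquad \mathbb E[(R_\theta-s^aU^\theta_s)^2]\le C(1+\theta)s^{2a-1}.\tag{B.1}$$

(ii) The probability density that the jumps of $U^\theta$ on $[1,s]$ occur exactly at $s_1<\dots<s_r$, with signs $\iota_1,\dots,\iota_r$, is
$$\pi_\theta=\prod_{i=1}^r\Lambda_{\iota_i}(\theta,v_{s_i-})\,\exp\Big(-\int_1^s(\Lambda_++\Lambda_-)(\theta,v_t)\,\mathrm dt\Big),\qquad v_t=c+\sum_{s_i\le t}\frac{\iota_ic}{s_i}.\tag{B.2}$$
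This is continuous in $\theta$. By Scheffé's lemma and (B.1), the law of $R_\theta$ is weakly continuous in $\theta$.

Conditioning on $T=\theta$ and substituting $\theta=yx^{-p}$,
$$x^p\,\mathbb P(|W|>x)=\int_0^\infty\mu e^{-\mu yx^{-p}}\,\mathbb P\big(|R_{yx^{-p}}|^p>y\big)\,\mathrm dy.$$
By (B.1), the integrand is at most $C(1\wedge y^{2a-2})$, which is integrable since $a<1/2$. Dominated convergence gives the limit $K$. Jensen's inequality gives $K\ge\mu c^p>0$. ∎

## Appendix C. Proof of Theorem 1.4

Fix $b\in(0,\bar a)$ and $\eta\in(0,\frac12)$. Constants may depend on both, and $\ell$ is taken large enough. We drop the index $\ell$ and write
$$h=h_\ell,\qquad\delta=h^{1/2},\qquad k_0=\lceil\delta^{-\eta}\rceil,\qquad m=\lceil1/\delta\rceil.$$
Call $n$ *admissible* if $n\ge m$ and $\ln n\le\delta^{-1-b/2}$. The $n$ of the theorem are eventually admissible. For admissible $n$, (A.1) shows that $t^{a_\ell}$ and $t^{a_{\ell-1}}$ equal $t^a(1+O(\delta^{1/2}))$ for $1\le t\le n$.

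Let $x_n$ and $x_n'$ be the errors of the fine and coarse recursions, so that $D_n=x_n-x_n'$. Let $(\mathcal F_n)$ be the filtration of the level. Then
$$D_0=O(h),\qquad D_j-D_{j-1}=\frac cjJ_j,$$
where $J_j\in\{-1,0,1\}$ is the coarse indicator minus the fine indicator at step $j$.

***Step 1. Localization.***

Define
$$\tau=\inf\{j\ge1:J_j\ne0\},\qquad \sigma=\inf\{j\ge k_0:|x_j|\vee|x_j'|>j^{-b}\},\qquad \mathcal E_\ell=\{\tau>k_0,\ \sigma=\infty\}.$$
By Lemma A.1, $\|x_j\|_q+\|x_j'\|_q\le C_qj^{-b'}$ for some $b'>b$ and all $q$. Before $\tau$, the two iterates coincide. Markov's inequality and Lemma A.2(ii) thus give, for all $q$ and $k$,
$$\mathbb P(\sigma<\infty)\le C_q\delta^q,\qquad \mathbb P(\tau=k)\le C\delta,\qquad \mathbb P(\mathcal E_\ell^c)\le C\delta^{1-\eta}.\tag{C.1}$$
The difference of the iterates at step $j-1$ is $D_{j-1}+O(h)$. Hence, for $k_0<j\le\sigma$,
$$\mathbb P(J_j=\pm1|\mathcal F_{j-1})=\Lambda_\pm(\delta,D_{j-1})+o(1)(\delta+|D_{j-1}|),\tag{C.2}$$
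where $o(1)$ is bounded by a deterministic null sequence depending only on $\ell$.

***Step 2. Study of the drift.***

We use an exact linearization with a predictable coefficient, a classical device (see e.g. [14]). Set
$$A_j=\int_0^1u_\ell'(x_{j-1}'+tD_{j-1})\,\mathrm dt,\qquad r_j=(u_\ell-u_{\ell-1})(x_{j-1}'),\qquad e_j=c\big(J_j-\mathbb E[J_j|\mathcal F_{j-1}]\big).$$
Then $D_j=(1-A_j/j)D_{j-1}+(e_j-r_j)/j$. For $k_0<j\le\sigma$, we have $|A_j-a_\ell|\le Cj^{-b}$. Therefore, for $k_0\le k\le n\le\sigma$,
$$P_{k,n}:=\prod_{j=k+1}^n\Big(1-\frac{A_j}j\Big)^{-1}=\Big(\frac nk\Big)^{a_\ell}\big(1+O(k^{-b})\big).\tag{C.3}$$

For $n\ge k_0$, let $Q_n=\sum_{j=k_0+1}^nr_j/(jP_{j,n})$ and $\widehat D_n=D_n+Q_n$, so that
$$\widehat D_j=(1-A_j/j)\widehat D_{j-1}+e_j/j.$$
Since $|r_j|\le Ch|x_{j-1}'|$ and $a_\ell-b$ is bounded away from zero,
$$|Q_n|\le Chn^{-b},\qquad n\le\sigma.\tag{C.4}$$
For admissible $n$, Lemma A.1 and (A.2) also give
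$$\|Q_n\mathbf 1_{\mathcal E_\ell}\|_2\le Ch\sum_{j\le n}\Big(\frac jn\Big)^a\frac{\omega(j)}j\le Ch\,\omega(n)\ln n\le C\delta^{1+b/2}\omega(n\delta).$$
Setting $\widehat W_n=\mathbf 1_{\mathcal E_\ell}\widehat D_n/(\delta\omega(n\delta))$, this reads
$$\|\mathbf 1_{\mathcal E_\ell}W^\ell_n-\widehat W_n\|_2\le C\delta^{b/2}.\tag{C.5}$$

***Step 3. Study of the martingale part.***

For $k\ge k_0$, the process
$$S^k_n=\mathbf 1_{\sigma>k}\,kP_{k,n\wedge\sigma}\widehat D_{n\wedge\sigma},\qquad n\ge k,$$
is a martingale with increments $\mathbf 1_{j\le\sigma}kP_{k,j}e_j/j$. By Lemma A.2(ii) and (C.4), $\mathbb E[e_j^2|\mathcal F_{j-1}]\le C(\delta+|\widehat D_{j-1}|)$ for $k<j\le\sigma$. With (C.3), this gives
$$\mathbb E[(S^k_j-S^k_{j-1})^2|\mathcal F_{j-1}]\le\frac Ck\Big(k\delta\Big(\frac jk\Big)^{2a_\ell-2}+\Big(\frac jk\Big)^{a_\ell-2}|S^k_{j-1}|\Big).\tag{C.6}$$

Let $k\delta$ stay bounded, and work on $\{\tau\ge k\}$. There, $|S^k_k|\le c+Ckh\le C$. Summing (C.6), the finite quantity $z=\mathbb E[(S^k_n)^2|\mathcal F_k]^{1/2}$, which is nondecreasing in $n$, satisfies
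$$z^2\le C+CI_{2a_\ell}(n/k)+CI_{a_\ell}(n/k)\,z.$$
The Cauchy–Schwarz inequality gives $I_s^2\le I_{2s}$. Hence, on $\{\tau\ge k\}$,
$$\mathbb E[(S^k_n)^2|\mathcal F_k]\le C\big(1+I_{2a_\ell}(n/k)\big),\qquad \mathbb E[\widehat D_n^2\mathbf 1_{\sigma=\infty}|\mathcal F_k]^{1/2}\le\frac Ck\,w_{a_\ell}(n/k).\tag{C.7}$$

***Step 4. First moment bounds.***

Let $n\ge m$. Apply (C.7) at time $k$ on $\{\tau=k\}$, for $k_0<k\le m$, and at time $m$ on $\{\tau>m\}$. By (C.1),
$$\mathbb E[|\widehat D_n|;\mathcal E_\ell]\le C\delta\sum_{k\le m}\frac{w_{a_\ell}(n/k)}k+C\delta\,w_{a_\ell}(n/m).\tag{C.8}$$
Using $w_{a_\ell}(t)\le Ct^{-b}$ and (C.4), we obtain
$$\mathbb E[|D_n|;\mathcal E_\ell]\le C\delta^{1-b}n^{-b}.\tag{C.9}$$
This also holds for $1\le n<m$. Indeed, $|D_n|\le Ch$ on $\{\tau>n\}$, and the remaining values of $\tau$ contribute at most $Ch+C\delta\sum_{k\le n}k^{-1}(k/n)^b\le C\delta$.

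For admissible $n$, (A.2) gives $w_{a_\ell}(n/k)\le C(k/m)^b\omega(n\delta)$ for $k\le m$. Hence (C.8) yields
$$\mathbb E[|\widehat W_n|]\le C.\tag{C.10}$$

***Step 5. The case $a\ge1/2$.***

Let $t=n/m\to\infty$, so that $I_{2a}(t)\to\infty$. By (C.9), $S^m_m=O_{\mathbb P}(1)$. Up to time $n$, the increments of $S^m$ are bounded by $C(1\vee t^{a-1})=o(I_{2a}(t)^{1/2})$. By (C.2) and Lemma A.2(i), the bracket of $S^m$ equals, on $\mathcal E_\ell$,
$$\frac1m\sum_{j=m+1}^n\Big(\frac jm\Big)^{2a-2}\Big(c^2\mu+o(1)+O\big(|D_{j-1}|/\delta\big)\Big).$$
By (C.9), the last term contributes $O(I_{2a-b}(t))=o(I_{2a}(t))$ in mean on $\mathcal E_\ell$.

A martingale array with uniformly vanishing increments, whose bracket converges in probability to a constant, is asymptotically Gaussian with that variance [11, Corollary 3.1]. Thus $S^m_n/I_{2a}(t)^{1/2}\xrightarrow{\mathcal L}\mathcal N(0,c^2\mu)$.

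On $\mathcal E_\ell$, $\widehat D_n=(1+o(1))\delta t^{-a}S^m_n$. The ratio $t^{-a}I_{2a}(t)^{1/2}/\omega(t)$ tends to $(2a-1)^{-1/2}$ if $a>1/2$, and to $1$ if $a=1/2$. Together with (C.1) and (C.5), this proves the theorem for $a\ge1/2$.

From now on, $a<1/2$.

***Step 6. Study of the first separation.***

Let $\mathcal B_j\in\mathcal F_j$ and $p_j^\pm\in[0,1]$ be such that $p_j^-\le\mathbb P(\mathcal B_j|\mathcal F_{j-1})\le p_j^+$ on $\mathcal B_1\cap\dots\cap\mathcal B_{j-1}\cap\{j\le\sigma\}$. An induction on $\mathbb P(\mathcal B_1\cap\dots\cap\mathcal B_j,\ \sigma>j)$ gives
$$\prod_jp_j^--\mathbb P(\sigma<\infty)\le\mathbb P\Big(\bigcap_j\mathcal B_j\Big)\le\prod_jp_j^++\mathbb P(\sigma<\infty).\tag{C.11}$$

Let $k>k_0$ with $k\delta\to\theta\in[0,\infty)$. Apply (C.11) to the events prescribing $J_1=\dots=J_{k-1}=0$ and $J_k=\pm1$. The first $k_0$ factors have product $1-O(k_0\delta)$, and the others are given by (C.2). Hence
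$$\mathbb P(\tau=k,\ J_k=\pm1)\sim\tfrac\mu2\,\delta\,e^{-\mu\theta}.\tag{C.12}$$

***Step 7. Study of the gap after the first separation.***

Keep this $k$, and fix $s>1$, $r\ge0$ and signs $\iota_1,\dots,\iota_r$. Given steps $k<j_1<\dots<j_r\le ks$, consider the event on which $\tau=k$, $J_k=1$, $J_{j_i}=\iota_i$ for each $i$, and all other $J_j$, $j\le ks$, vanish.

On this event, $kD_j=v_{j/k}+O(kh)$ for $k\le j\le ks$, where $v$ is the path in (B.2) with $s_i=j_i/k$. By (C.2) and homogeneity, the successive conditional probabilities of $\{J_j=\pm1\}$ are
$$k^{-1}\big(\Lambda_\pm(\theta,v_{(j-1)/k})+o(1)\big).$$
Apply (C.11), whose error term is $o(\delta k^{-r})$ by (C.1). Conditionally on $\{\tau=k,J_k=1\}$, the event has probability $k^{-r}(\pi_\theta+o(1))$, uniformly in $j_1,\dots,j_r$.

Summing over these steps gives Riemann sums for (B.2). The limiting masses, summed over $r$ and the signs, add up to $1$ because $U^\theta$ does not explode. Therefore $kD_{\lfloor ks\rfloor}$ converges in conditional law to $U^\theta_s$. By (C.1), (C.3) and (C.4), $S^k_{\lfloor ks\rfloor}$ converges in conditional law to $s^aU^\theta_s$.

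Now let $n$ be admissible with $n/k\to\infty$. By (C.6) and (C.7), the conditional second moment of $S^k_n-S^k_{\lfloor ks\rfloor}$ is at most $Cs^{2a_\ell-1}$. Letting $\ell\uparrow\infty$ and then $s\uparrow\infty$, we find that $S^k_n$ converges in conditional law to $R_\theta$. The case $J_k=-1$ is symmetric.

On $\mathcal E_\ell$, $S^k_n=(1+o(1))(k\delta)^{1-a}\widehat W_n$. We conclude that
$$(k\delta)^{1-a}\widehat W_n\xrightarrow{\mathcal L}\iota R_\theta\quad\text{conditionally on }\{\tau=k\}.\tag{C.13}$$

***Step 8. Convergence in law and tails.***

Suppose that $n\delta\to\infty$. For bounded continuous $\phi\ge0$, write
$$\mathbb E[\phi(\widehat W_n);\tau<\infty]=\int_0^\infty\delta^{-1}\,\mathbb E\big[\phi(\widehat W_n);\tau=\lceil\theta/\delta\rceil\big]\,\mathrm d\theta.$$
By (C.12), (C.13) and Fatou's lemma, $\liminf\mathbb E[\phi(\widehat W_n)]\ge\mathbb E[\phi(W)]$. Applying this to $\sup\phi-\phi$ as well gives $\widehat W_n\xrightarrow{\mathcal L}W$. By (C.1) and (C.5), $W^\ell_n\xrightarrow{\mathcal L}W$.

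Next, let $n$ be admissible, $x\ge1$ and $k(y)=\lceil y/(x^p\delta)\rceil$. By (C.7), the event $\{\tau>m\}$ contributes $O(x^{-2})$ to the tails of $\widehat W_n$. Hence
$$x^p\,\mathbb P(\pm\widehat W_n>x)=\int_0^\infty\mathbf 1_{k(y)\le m}\,\delta^{-1}\,\mathbb P\big(\pm\widehat W_n>x,\ \tau=k(y)\big)\,\mathrm dy+O(x^{p-2}).$$
By (C.1), (C.7) and Chebyshev's inequality, the integrand is at most $C(1\wedge y^{2a-2})$. Thus
$$\mathbb P(|\widehat W_n|>x)\le Cx^{-p},\qquad x>0.\tag{C.14}$$

Suppose moreover that $x\to\infty$ with $x^p\le\delta^{2\eta-1}$. For each $y>0$, we eventually have $k(y)>k_0$, while $k(y)\delta\to0$ and $n/k(y)\to\infty$. By (C.12) and (C.13), the integrand tends to $\frac\mu2\mathbb P(|R_0|^p>y)$ for almost every $y$. Therefore
$$x^p\,\mathbb P(\pm\widehat W_n>x)\to K/2.\tag{C.15}$$
This holds along every such sequence $(\ell,n,x)$ with $\ell\uparrow\infty$.

In this range, $\mathbb P(\mathcal E_\ell^c)=o(x^{-p})$. By (C.5) and Chebyshev's inequality, (C.15) carries over to $W^\ell_n$. Choosing $\eta$ small enough proves (1.2). ∎

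***Step 9. A centering estimate for Appendix D.***

For admissible $n$, let $H=(k_0\delta)^{a-1}S^{k_0}_n\mathbf 1_{\tau>k_0}$. Since $\widehat D_{k_0}=O(h)$ on $\{\tau>k_0\}$, the martingale property gives $|\mathbb E[H]|\le C\delta$. By (C.7), $\|H\|_2\le C/\delta$, so that $\mathbb E[|H|;\sigma<\infty]\le C\delta$ by (C.1). By (C.3), $H\mathbf 1_{\sigma=\infty}=\widehat W_n(1+O(\delta^{b\eta}))$. With (C.10), we obtain
$$|\mathbb E[\widehat W_n]|\le C\delta^{b\eta}.\tag{C.16}$$

## Appendix D. Proof of Theorem 2.1

We keep the notation of Appendix C, with $\eta=1/4$ and $\delta_\ell=h_\ell^{1/2}$. By (C.1), $\sum_\ell\mathbb P(\mathcal E_\ell^c)<\infty$. For a large fixed $\ell'$, we may therefore work on $\bigcap_{\ell>\ell'}\mathcal E_\ell$, losing an arbitrarily small probability.

For each fixed $\ell$, Lemma A.1 gives
$$D^\ell_{N_\ell}=O_{\mathbb P}\big(w_{\underline a}(N_\ell)\big),\qquad N_\ell\asymp h_L^{-9/4}.\tag{D.1}$$
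For $\ell'<\ell\le L$, (C.9) and (2.1) give
$$\mathbb E[|D^\ell_{N_\ell}|;\mathcal E_\ell]\le Ch_L^{9b/4}h_\ell^{(2-5b)/4}.\tag{D.2}$$

***Step 1. Study of the regimes (i)–(iii).***

Here $\bar a>2/5$. Let $\rho_L=h_L^{1/2}\omega(h_L^{-1})$, which is equivalent to the stated order of the error in each case. By (D.1) and the conditions on $\underline a$, each fixed level is $o_{\mathbb P}(\rho_L)$.

For $b\in(\frac25,\bar a)$, the sum of (D.2) over $\ell'<\ell\le L/2$ is $O(h_L^{(2+13b)/8})$. This is $o(\rho_L)$ for $b$ close to $\bar a$, since $(2+13\bar a)/8>\frac12+\bar a$.

For $\ell=L-i>L/2$, we have $N_\ell\delta_\ell\ge h_L^{-1}$ and $\ln N_\ell\le CL$, so $N_\ell$ is admissible. Write $D^\ell_{N_\ell}/\rho_L=\lambda_{i,L}W^\ell_{N_\ell}$. By (2.1),
$$\lambda_{i,L}\le CM^{-i(5\bar a-2)/4},\qquad \lim_{L\uparrow\infty}\lambda_{i,L}=B^{-\bar a}M^{-i(5\bar a-2)/4}.$$
Theorem 1.4 and independence handle any finite set of indices $i$. By (C.5) and (C.10), the remaining terms are uniformly small in mean on the events $\mathcal E_\ell$. Hence
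$$\Delta_L/\rho_L\xrightarrow{\mathcal L}B^{-\bar a}\sum_{i\ge0}M^{-i(5\bar a-2)/4}W_i.$$

If $\bar a=1/2$, the squared weights add up to $1$, which gives (i) and (ii). In (iii), the moments of order $q<p$ are finite by Minkowski's inequality. The moment of order $p$ is infinite because that of the independent summand $W_0$ is.

***Step 2. Study of the regime (iv).***

Here $p=5/3$ and, uniformly in $\ell\le L$,
$$D^\ell_{N_\ell}=(1+o(1))\,B^{-2/5}h_L^{9/10}\,W^\ell_{N_\ell},\tag{D.3}$$
with deterministic factors $1+o(1)$.

Let $\ell_1$ be the last level with $\delta_\ell^{-1-b/2}<\ln N_0$. Then $\ell_1\to\infty$ and $\ell_1=O(\ln L)$. Since every $a_\ell\ge2/5$, Lemma A.1 gives $\mathbb E[|W^\ell_{N_\ell}|]\le C\delta_\ell^{-3/5}$. Thus
$$\sum_{\ell\le\ell_1}\mathbb E[|W^\ell_{N_\ell}|]\le CL^{3/(5+5b/2)}=o(L^{3/5}).$$

For $\ell>\ell_1$, $N_\ell$ is admissible. By (C.1) and (C.5), we may replace $W^\ell_{N_\ell}$ by the corresponding variable $\widehat W^\ell_{N_\ell}$. By (C.10), the levels $\ell_1<\ell\le\sqrt L$ then contribute $O_{\mathbb P}(\sqrt L)=o_{\mathbb P}(L^{3/5})$.

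It remains to study the independent variables $\zeta_{L,\ell}=(1+o(1))L^{-3/5}\widehat W^\ell_{N_\ell}$, $\sqrt L<\ell\le L$, with the factors of (D.3). For these levels, $\delta_\ell^{-1}$ exceeds every power of $L$, so (C.15) applies uniformly. By (C.14) and (C.15), for $y>0$ and $\epsilon>0$,
$$\mathbb P(|\zeta_{L,\ell}|>y)\le\frac{Cy^{-p}}L,\qquad \sum_\ell\mathbb P(\pm\zeta_{L,\ell}>y)\to\frac K2y^{-p},\qquad \sum_\ell\mathbb E[\zeta_{L,\ell}^2;|\zeta_{L,\ell}|\le\epsilon]\le C\epsilon^{2-p}.$$
The first two relations give $\sum_\ell\mathbb E[\zeta_{L,\ell};|\zeta_{L,\ell}|>1]\to0$ by dominated convergence. With (C.16), it follows that $\sum_\ell\mathbb E[\zeta_{L,\ell};|\zeta_{L,\ell}|\le1]\to0$.

The array is thus infinitesimal, its summed tails converge, and its truncated means and small-jump variances vanish. By the convergence criterion for such arrays [10, §25], $\sum_\ell\zeta_{L,\ell}$ converges to the law with characteristic exponent
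$$-K\int_0^\infty(1-\cos ty)\,py^{-p-1}\,\mathrm dy=-K\,\Gamma(1-p)\cos\Big(\frac{\pi p}2\Big)|t|^p.$$
Since $\Gamma(-\frac23)\cos\frac{5\pi}6=\frac{3\sqrt3}4\Gamma(\frac13)$, (D.3) gives (iv).

***Step 3. Study of the regime (v).***

Here $\underline a<\bar a$. Since $a_\ell\to a$, the infimum $\underline a$ is attained, at finitely many levels.

By Lemma A.1, $n^{\underline a}D^\ell_n$ converges in probability for each fixed $\ell$, to a variable with moments of all orders. This limit vanishes unless $\underline a\in\{a_{\ell-1},a_\ell\}$. It is non-constant at the first level with $a_\ell=\underline a$. By independence, these finitely many levels give a non-constant limit after division by $h_L^{9\underline a/4}$.

Summing (D.2),
$$\sum_{\ell'<\ell\le L}\mathbb E[|D^\ell_{N_\ell}|;\mathcal E_\ell]\le CL\,h_L^{\min\{9b/4,\ 1/2+b\}}.\tag{D.4}$$
If $9\underline a<2+4\bar a$, this is $o(h_L^{9\underline a/4})$ for $b$ close to $\bar a$. In the equality case, $\bar a>2/5$ and $\rho_L=h_L^{9\underline a/4}$, so Step 1 applies to the remaining levels. ∎

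## Appendix E. Proofs of Corollary 2.2 and Theorem 2.5

Adding an independent variable cannot increase the concentration function $\sup_z\mathbb P(|\,\cdot-z|\le t)$. This yields the following principle.

**(P)** If the error of one level, divided by $\rho$, has a non-constant limit in law, then the total error divided by any $o(\rho)$ is not tight.

We apply (P) to level $L$, through Theorem 1.4. Given a threshold $s\in(\underline a,\frac12]$, we also apply it to the first level $\ell$ with $a_\ell<s$. At that level, Lemma A.1 gives $n^{a_\ell}D^\ell_n\to\Xi_\ell$ in probability.

***Proof of Corollary 2.2.***

(ii) For $r<r_\star$, use (D.1) and (D.4), with $b$ close to $\bar a$. For $r>\frac12+\bar a$, apply (P) to level $L$. In the remaining case, $\frac94\underline a<r\le1$, and we apply (P) with the threshold $s=4r/9$.

(i) Sufficiency is Theorem 2.1(i). If $a\le1/2$, then $h_L=o(\rho_L)$, and (P) at level $L$ shows that $h_L^{-1}\Delta_L$ is not tight. If $\underline a<4/9$, the same follows from (ii). If $a>1/2$ and $\underline a=4/9$, Theorem 2.1(v) gives a limit with a strictly larger variance.

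(iii) By independence, $\operatorname{Var}(\xi^{\rm ML}_{\mathbf N})\ge\operatorname{Var}(D^L_{N_L})$. Any variable $V$ satisfies $\operatorname{Var}(V)\ge x^2\min_\pm\mathbb P(\pm V>x)$. For small $\epsilon$, apply this and (1.2) with $x=h_L^{-(1-a)/2+\epsilon}$:
$$\operatorname{Var}(D^L_{N_L})\ge C^{-1}h_L^{1+2a}x^{2-p}=C^{-1}h_L^{1/2+3a+(2-p)\epsilon}.$$
Since $2-p<1$, the claim follows. ∎

***Proof of Theorem 2.5.***

We have $h_L\asymp\varepsilon$, so the bias is $O(\varepsilon)$.

(i) The cost bound is immediate. Choose $b<\bar a$ with $\psi'b>1$ and $\psi'b>(1+3b)/2$. By (C.9), the levels $\ell>\ell'$ contribute, in mean on the events $\mathcal E_\ell$, at most
$$CL\,\varepsilon^{\psi'b}\max\{1,\varepsilon^{(1-3b)/2}\}=o(\varepsilon).$$
Each fixed level is $o_{\mathbb P}(\varepsilon)$ by Lemma A.1, because $\psi'(\underline a\wedge\frac12)>1$.

(ii) Suppose that $\operatorname{Cost}\le\varepsilon^{-\psi''}$ along a subsequence, with $\psi''<\psi$. Then $N_\ell\le\varepsilon^{-\psi''}h_\ell$ for all $\ell\le L$.

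If $\psi''<\frac32+\frac1{2\bar a}$, Theorem 1.4 applies at level $L$, with scale
$$\delta_L\omega(N_L\delta_L)\ge C^{-1}\varepsilon^{1/2+\bar a(\psi''-3/2)}\gg\varepsilon.$$
Otherwise, $\underline a<1/\psi''<1/2$, and the first level with $a_\ell<1/\psi''$ has scale $N_\ell^{-a_\ell}\gg\varepsilon$. In both cases, (P) contradicts the tightness of $\Delta_L/\varepsilon$. ∎

## Appendix F. Proof of Theorem 2.3

We use the decomposition of [4, Appendix B]. For a recursion with bias parameter $h=h_\ell$ and errors $x_j$,
$$\chi^h_n-\chi^h_\star=\frac1n\sum_{j=1}^n(\mathsf e_j+\mathsf m_j+\mathsf d_j),$$
where
$$\mathsf e_j=\frac{(X_h^{(j)}-\xi^h_\star)^+-\mathbb E[(X_h-\xi^h_\star)^+]}{1-\alpha},\qquad \mathsf d_j=\frac1{\gamma_1}\int_0^{x_{j-1}}u_\ell(y)\,\mathrm dy,$$
and the $\mathsf m_j$ are martingale increments with $|\mathsf m_j|\le C|x_{j-1}|$. In Steps 1–3, we assume $\underline a>1/4$ and fix $b\in(\frac14,\underline a\wedge\frac12)$.

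***Step 1. Study of the terms $\mathsf m_j$.***

By Lemma A.1, their total contribution has $L^2(\mathbb P)$-norm at most
$$C\sum_{\ell\le L}N_\ell^{-1/2-b}\le Ch_L^{3/4+3b/2}=o(h_L^{9/8}).$$

***Step 2. Study of the terms $\mathsf d_j$.***

A fixed level contributes $O_{\mathbb P}(N_\ell^{-2b})=o_{\mathbb P}(h_L^{9/8})$. At a level $\ell>\ell'$, (A.1) shows that the fine and coarse terms of index $j+1$ differ by at most
$$C(|x_j|+|x_j'|)|D_j|+Ch_\ell|x_j'|^2.$$
On $\mathcal E_\ell$, this has mean at most $C\delta_\ell^{1-b}(j+1)^{-2b}$. For the second term, this is Lemma A.1. For the first term and $j\ge k_0$, use the definition of $\sigma$ and (C.9). For $j<k_0$, use $|D_j|\le Ch_\ell$ and Lemma A.1.

These levels thus contribute at most
$$C\sum_{\ell\le L}\delta_\ell^{1-b}N_\ell^{-2b}\le Ch_L^{1/2+5b/2}=o(h_L^{9/8}).$$

***Step 3. Study of the terms $\mathsf e_j$.***

Level $\ell$ contributes an average of $N_\ell$ centered i.i.d. variables of variance $\Sigma_\ell/(1-\alpha)^2$. After division by $h_L^{9/8}$, the classical CLT and (2.1) handle any fixed set of levels. The levels $\ell>\ell'$ have total variance at most $C\sum_{\ell>\ell'}h_\ell^{1/4}$. Letting $\ell'\uparrow\infty$ gives the stated limit.

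***Step 4. The case $\underline a<1/4$.***

Let $\ell$ be the first level with $a_\ell<1/4$. By Lemma A.1(ii), its fine ES error multiplied by $n^{2a_\ell}$ converges in probability to the non-constant variable $a_\ell\Xi_\ell^2/(2\gamma_1(1-2a_\ell))$. If $\ell\ge1$, its coarse ES error is $O_{\mathbb P}(n^{-1/2})$, because $a_{\ell-1}\ge1/4$. Since $h_L^{9/8}=o(N_\ell^{-2a_\ell})$, principle (P) concludes. ∎
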